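# Filtering Undesirable Flows under Fair Congestion Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which undesirable flows to filter when a congestion control protocol sets the rates of all the flows. Filtering an undesirable flow can then hurt a desirable one. Polevoy, Trajanovski, Grosso and de Laat left this non-monotone problem open. We consider the $\alpha$-fair protocols, allowing them to leave an $\varepsilon$ fraction of a congested link idle as *headroom*. Let $N$ be the number of links plus the total weight of the flows.

For max-min fairness and every other $\alpha\neq1$, with headroom up to 1%, it is NP-hard to approximate the filtering cost within $N^{1-\zeta}$, for any $\zeta>0$, even if the desirable throughput may also lose a factor $N^{1-\zeta}$. The same bound on the cost holds for exact proportional fairness ($\alpha=1$).

In contrast, for proportional fairness with exponential link prices and any fixed headroom $\varepsilon>0$, we give a randomized algorithm that pays $O(\log N/(\varepsilon\eta))$ times the optimum and restores every desirable flow within a factor $1+\eta$, for any fixed $\eta>0$. It works on every topology, under three assumptions: the desirable flows get their full demands when there is no attack, each flow is smaller than its links by a polylogarithmic factor, and the filtering costs equal the protocol's weights. Our hard instances satisfy all three.

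**Keywords:** flow, filter, max-min fairness, proportional fairness, bicriteria approximation, randomized rounding

## 1 Introduction

An operator facing denial of service, or ordinary overload, can filter some undesirable (*bad*) flows so that the desirable (*good*) ones recover. Filtering has a cost, so Polevoy, Trajanovski, Grosso and de Laat [11] ask for the cheapest filter that restores the good throughput. In their model, a bad flow has a fixed rate and the good flows are allocated optimally. Consequently, filtering more never hurts.

Real rates are usually set by congestion control. Dispensable legitimate flows obey it, and so do attackers that pose as ordinary clients. The capacity that a filter frees is then offered to the remaining bad flows as well. The conclusion of [11] proposes this variation, names max-min fairness as an example, and warns that monotonicity is lost.

*Example 1.* Take links $e_1,e_2$ of capacities 3 and 2, and three flows of demand 2. The good flow $g$ uses $e_1$, the bad flow $b_1$ uses both links, and the bad flow $b_2$ uses $e_2$. Under fair sharing, $b_1$ and $b_2$ get 1 each and $g$ gets 2. If we filter $b_2$, then $b_1$ expands and $g$ drops to $3/2$.

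Thus, an optimal filter may keep some attackers in order to throttle others. We ask under which protocols a good filter can still be found efficiently. We consider the standard $\alpha$-fair family [9], where $\alpha=1$ is proportional fairness, $\alpha=2$ is a common model of TCP, and $\alpha=\infty$ is max-min fairness. Since routers may signal congestion before a link is full, we let a protocol regard a link as congested once it is a $1-\varepsilon$ fraction full.

Section 2 defines the model, and Section 2.1 recalls congestion prices. Section 3 proves that the problem is essentially inapproximable for every $\alpha\ne1$ with headroom up to 1% (Theorem 1). This answers the question of [11] for max-min fairness. Exact proportional fairness is hard too (Theorem 2).

Section 4 shows that the remaining case is different. For proportional fairness with exponential prices and constant headroom, we obtain a logarithmic bicriteria approximation under the three assumptions in the abstract (Theorem 3). It needs no bound on the lengths or the intersections of the paths. For polynomially small headroom, the linear dependence on $1/\varepsilon$ is optimal up to $N^{o(1)}$ (Corollary 2).

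The reason for the difference is amplification. For $\alpha\ne1$, we build networks where filtering a few flows changes the rates of very many. Under proportional fairness, a cheap filter moves the equilibrium only slightly, as measured by a concave welfare function. Our algorithm finds a nearby allocation that protects the good flows and makes it nearly an equilibrium by filtering at random. Headroom makes the resulting error much smaller than the original one, so repeating this step converges.

### 1.1 Related Work

The closest work is [11]. It reduces Minimum Monotone Satisfying Assignment to the fixed-rate problem and approximates the instances with bottlenecks. Later work treats edge deletion [12] and improves the approximation of Minimum Monotone Satisfying Assignment [3]. Blum, Kalai and Kleinberg [2] minimize the number of rejected fixed-rate calls. Feasibility is monotone in all these problems. Massoulié and Roberts [8] study admission control of elastic flows in a stochastic setting. We know of no earlier approximation guarantee for filtering against a fair allocation protocol.

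Tang, Wang and Low [16] exhibit other paradoxes of $\alpha$-fair allocation. Roughgarden [14] proves an analogue of our hardness results for deleting edges under selfish routing.

We use several known ideas. The welfare function is due to Kelly, Maulloo and Tan [6], and exponential marking appears in [7]. Cole, Gkatzelis and Goel [4] bound what the other agents gain when one agent leaves a proportionally fair allocation, and Lemma 2 uses their argument. Shen et al. [15] prove related robustness properties of Nash welfare. Lemma 3 combines the classical bound on Lagrange multipliers by a Slater point (see [10]) with randomized rounding [13].

## 2 Model

The network is a directed graph with links $E$ and capacities $c_e>0$. The flows $F$ are partitioned into the good flows $GF$ and the bad flows $BF$. A flow $f$ has a nonempty path $P(f)$, a demand $d_f>0$, which is its peak rate, and an integer weight $w_f\ge1$. The weight expresses importance: it is both the flow's priority in the protocol and the cost of filtering it. With unit weights, all the flows are treated alike and we count the filtered ones. Let
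$$N=|E|+\sum_{f\in F}w_f .$$
For a vector $x$ of rates, $x(e)=\sum_{f:e\in P(f)}x_f$ is the load of link $e$. Filtered flows have rate zero.

**Definition 1.** *Let $\alpha\in(0,\infty]$ and $\varepsilon\in[0,1/2]$. An allocation $x$ is* $\alpha$-fair with headroom $\varepsilon$ *if there are prices $p_e\ge0$ such that*

1. *$x(e)\le c_e$ for every link;*
2. *$p_e=0$ whenever $x(e)<(1-\varepsilon)c_e$;*
3. *every unfiltered flow has $x_f=\min\{d_f,\,w_f/\pi_f\}$, where $\pi_f=\big(\sum_{e\in P(f)}p_e^\alpha\big)^{1/\alpha}$.*

*Here $w_f/0=\infty$, and for $\alpha=\infty$ we take $\pi_f=\max_{e\in P(f)}p_e$.*

For $\varepsilon=0$ and finite $\alpha$, these are the optimality conditions of weighted $\alpha$-fairness, with multipliers $p_e^\alpha$. For $\varepsilon=0$ and $\alpha=\infty$, they are the bottleneck conditions of max-min fairness [1, Section 6.5.2].

A *protocol* assigns an allocation $x^S$ to every instance and every filtered set $S$. It is $\alpha$-fair with headroom $\varepsilon$ if all these allocations are. Our hardness results assume nothing else about the protocol.

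**Definition 2.** *Fix a protocol, and let $T(S)=\sum_{g\in GF}x^S_g$. In* Protocol Bad Flow Filtering (PBFF)*, a set $S\subseteq BF$ is* feasible *if $T(S)\ge T(BF)$, and $\mathrm{OPT}$ is the least weight $w(S)$ of a feasible set. A* $(\rho,\gamma)$-approximation *returns $S\subseteq BF$ with $w(S)\le\rho\cdot\mathrm{OPT}$ and $T(S)\ge T(BF)/\gamma$.*

**Definition 3.** *An instance is* provisioned *if $x_g^{BF}=d_g$ for every good flow $g$. It is* $\Lambda$-small *if $d_f\le c_e/\Lambda$ for every flow $f$ and every $e\in P(f)$.*

A provisioned network carries all its good traffic when there is no attack. A filter is then feasible exactly when every good flow gets its demand back. With fixed-rate bad flows, this would be one linear covering constraint per link, so the hardness below comes from the protocol. Smallness describes links that can carry many flows. A narrow private access link is modeled by the demand.

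### 2.1 Congestion Prices

We now describe the protocol for which our algorithm works. Given $\varepsilon\in(0,1/2]$, set $\beta=\ln(1+N^2)/\varepsilon$. At load $u$, link $e$ charges
$$p_e(u)=\frac{1}{Nc_e}\max\Big\{0,\ \exp\big(\beta(u/c_e-1+\varepsilon)\big)-1\Big\}.$$
This function is convex and nondecreasing on $\mathbb R$. It vanishes up to $(1-\varepsilon)c_e$, and $p_e(c_e)=N/c_e$. The shifted price $\bar p_e=p_e+1/(Nc_e)$ satisfies
$$\bar p_e(u+sc_e)\le\exp(\beta s)\,\bar p_e(u)\qquad\text{for all }s\ge0. \tag{1}$$

Define
$$\pi_f(x)=\sum_{e\in P(f)}p_e(x(e)),\qquad C(x)=\sum_{e\in E}\int_0^{x(e)}p_e(u)\,du,\qquad W_S(x)=\sum_{f\notin S}w_f\ln x_f-C(x).$$
The function $C$ is convex and nondecreasing, with partial derivatives $\pi_f$.

Following [6], the protocol $\Pi_\varepsilon$ chooses the unique $x^S$ that maximizes the *welfare* $W_S$ subject to $0<x_f\le d_f$ for $f\notin S$. The optimality conditions read
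$$x^S_f=\min\{d_f,\,w_f/\pi_f(x^S)\}.$$
They imply $x^S(e)\,p_e(x^S(e))\le N$, and hence $x^S(e)\le c_e$. So $\Pi_\varepsilon$ is 1-fair with headroom $\varepsilon$.

We will use the following form of the proportional fairness inequality.

**Observation 1.** *Let $x=x^S$ under $\Pi_\varepsilon$. If $z$ vanishes on $S$ and $0\le z_f\le d_f$ for all $f$, then*
$$C(z)-C(x)\ge\sum_{f\notin S}w_f\Big(\frac{z_f}{x_f}-1\Big).$$

*Proof.* By convexity, $C(z)-C(x)\ge\sum_{f\notin S}\pi_f(x)(z_f-x_f)$. For each $f\notin S$, either $\pi_f(x)=w_f/x_f$, or else $\pi_f(x)<w_f/x_f$ and $x_f=d_f\ge z_f$. ∎

## 3 Hardness

We reduce from Monotone 3SAT, where a clause has at most three distinct literals, all positive or all negative. This problem is NP-hard: in a 3SAT formula, replace each $\neg v$ by a new variable $v'$ and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$. Let $m$ bound the numbers of variables and of clauses. We may assume that $m$ is large and that all the fixed exponents are rational.

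All the weights in this section are 1. So the rate of a flow is at most $1/p_e$ for every link $e$ on its path.

We specify a flow by the set of links it crosses. To obtain paths, give each specified link its own endpoints, order these links, and add a connector from the head of each to the tail of every later one. Connectors get capacities so large that they never have a positive price and never violate smallness.

Each reduction lets us decide satisfiability from the weight of the returned filter alone. Therefore, the theorems also exclude randomized approximations, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 1.** *Fix $\alpha\in(0,\infty]\setminus\{1\}$ and $\zeta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no $\alpha$-fair protocol with headroom $1/100$ admits a polynomial-time $(N^{1-\zeta},N^{1-\zeta})$-approximation of PBFF. This holds even for provisioned $N^{\zeta/4}$-small instances with unit weights and a single good flow.*

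The exponent of the cost is optimal, since filtering everything costs at most $N\cdot\mathrm{OPT}$ whenever $\mathrm{OPT}>0$. The proof rests on the following amplifier.

**Lemma 1.** *For every $\alpha\ne1$ there is an integer $\ell$ with the following property. Given an even $h\ge2$ and a multiple $n_0$ of $\ell$, we can build an $(n_0/\ell)$-small network with $\ell h$ specified links and layers of bad flows $L_0,\dots,L_h$, where $|L_i|=2^in_0$ and the flows of $L_h$ have demand 1.*

*Suppose that no other flows use these links, that only the flows of $L_h$ use further specified links, and that no flow of $L_1,\dots,L_h$ is filtered. Then, in every $\alpha$-fair allocation with headroom $1/10$:*

*(a) if all of $L_0$ is filtered, the total rate of $L_h$ is at most $|L_h|/2$;*

*(b) if none of $L_0$ is filtered, all the amplifier links crossed by $L_h$ have price zero.*

*Proof.* The flows of $L_i$ have a common demand $r_i$, with $r_h=1$. For $i=1,\dots,h$, *stage* $i$ consists of $\ell$ links of a common capacity $c_i$. On each of these links, the flows of $L_{i-1}$ will have total demand $0.8c_i$, and those of $L_i$ will have total demand $0.4c_i$. Stage 0 is empty.

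Call a stage *free* if all its prices are zero. Call a layer *slow* if its total rate is at most half of its total demand. We will establish two implications, for $1\le i\le h$.

- **(A)** If stage $i-1$ is free and $L_{i-1}$ is unfiltered, then $L_i$ is slow.
- **(B)** If $L_{i-1}$ is slow, then stage $i$ is free.

They prove the lemma. If $L_0$ is filtered, it is slow, so stage 1 is free, $L_2$ is slow, and so on up to $L_h$. If $L_0$ is unfiltered, then $L_1$ is slow, stage 2 is free, and so on up to stage $h$.

*Case $\alpha>1$.* Choose an integer $\theta\ge4(4\theta)^{1/\alpha}$, and set $\ell=4\theta$ and $r_i=\theta r_{i-1}$. Split $L_i$ into $\ell$ equal parts. Each link of stage $i$ carries all of $L_{i-1}$ and its own part of $L_i$. The demand of this part is $2\theta/\ell=1/2$ times that of $L_{i-1}$, so we can choose $c_i$ as promised.

If a link $e$ of stage $i$ has a positive price, its load is at least $0.9c_i$. Its part of $L_i$ then supplies at least $0.1c_i$, a quarter of its demand, so $p_e\le4/r_i$. Hence, if stage $i-1$ is free, every $f\in L_{i-1}$ has
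$$\pi_f\le4\ell^{1/\alpha}/r_i\le1/r_{i-1}$$
and runs at its demand. This leaves $0.2c_i$ for each part of $L_i$, proving (A). If $L_{i-1}$ is slow, every link of stage $i$ has load at most $0.8c_i$, proving (B).

*Case $\alpha<1$.* Choose $\ell$ with $\ell^{1/\alpha}\ge16\ell$, and set $r_i=r_{i-1}/(4\ell)$. Split $L_{i-1}$ into $\ell$ equal parts. Each link of stage $i$ carries all of $L_i$ and its own part of $L_{i-1}$. The demand of $L_i$ is half that of such a part, so again we can choose $c_i$ as promised.

Some link of stage $i$ has price at most $1/r_{i-1}$. Otherwise, every flow of $L_i$ has rate below $r_{i-1}/\ell^{1/\alpha}\le r_i/4$. All the loads of the stage are then below $0.9c_i$, so all its prices are zero, a contradiction. If stage $i-1$ is free, the part of $L_{i-1}$ on this cheap link runs at its demand. This leaves $0.2c_i$ for all of $L_i$, proving (A).

For (B), suppose that some link of stage $i$ has a positive price. On every such link, the part of $L_{i-1}$ supplies at least $0.5c_i$. So $L_{i-1}$ is unfiltered, and this part runs at $5/8$ of its demand or more. A part whose link in stage $i$ has price zero is at least as fast, because all the parts cross the same links of stage $i-1$. Thus $L_{i-1}$ is not slow.

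Finally, in both cases, each flow on a link belongs to a group of at least $n_0/\ell$ flows of equal demand whose total demand fits in that link. This gives smallness. ∎

*Proof (of Theorem 1).* Let $n_0=36\ell\Lambda$ and $n=2^hn_0$, where the integers $\Lambda$ and $h$ are chosen below.

For each variable $v$, take an amplifier and call its last layer $A_v$. Add a group $B_v$ of $n/36$ bad flows of demand 3. Both groups cross a link $e_v$ of capacity $c=25n/24$. Their total demands are $n=0.96c$ and $n/12=0.08c$.

For each clause with $s$ literals, add a link of capacity $(s-0.3)M$. For a positive clause, $M=n$ and the link carries the groups $A_v$ of the clause's variables. For a negative clause, $M=n/12$ and the link carries their groups $B_v$.

The only good flow $g$ crosses all the clause links and has demand $d=n/(120\Lambda)\le M/(10\Lambda)$. The instance is provisioned and $\Lambda$-small.

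*Suppose the formula is satisfiable.* Filter the layer $L_0$ of every true variable, at cost at most $mn_0$. If some group on a clause link runs at half its demand or less, then the load is at most $(s-0.4)M<0.99(s-0.3)M$, so the price is zero. By Lemma 1(a), this applies to every positive clause.

Now let $v$ be false. If $e_v$ has a positive price, then $B_v$ supplies at least $0.03c$, which is $3/8$ of its demand. One of its flows then has rate at least $9/8$, so $p_{e_v}<1$. By Lemma 1(b) and the previous paragraph, all the other links of $A_v$ have price zero. So $A_v$ runs at its demand and leaves $0.04c$ for $B_v$, half of the latter's demand. Thus the negative clauses have price zero too, and $g$ gets $d$. Hence $\mathrm{OPT}\le mn_0$.

*Conversely, suppose $|S|\le n/720$ and $x_g^S\ge3$.* Declare $v$ true if the total rate of $A_v$ is at most $0.9n$. Since $s-0.3\le0.9s$, the capacity constraints give every positive clause a true variable.

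If $v$ is true, the load of $e_v$ is at most $0.944c$, so its price is zero. The other specified links of $B_v$ lie on the path of $g$, and $\pi_g\le1/3$. Therefore, the unfiltered flows of $B_v$ run at rate 3. As $|S|\le|B_v|/20$, the group sends at least $0.95$ of its demand. Since $0.95s>s-0.3$, no negative clause has only true variables. So the formula is satisfiable.

Thus, for an unsatisfiable formula, every $S$ has either $|S|>n/720$ or $T(S)<3$. The gap in cost is $2^h/(720m)$, and the gap in throughput is $d/3=\ell2^h/10$.

Choose the least even $h$ with $H:=2^h\ge m^{10/\zeta}$, and let $\Lambda=\lceil H^{\zeta/2}\rceil$. Including the connectors, $N=O(mn)=O(H^{1+0.6\zeta})$, which is polynomial in $m$. For large $m$, we have $\Lambda\ge N^{\zeta/4}$. Both gaps are $\Omega(H^{1-0.1\zeta})$, and so exceed $N^{1-\zeta}=O(H^{1-0.4\zeta})$. ∎

For $\alpha=1$ we use links that are almost full in place of amplifiers. The resulting gap is about the inverse of the headroom.

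**Theorem 2.** *Fix $0<\kappa'<\kappa$ and $\tau,\lambda\ge0$ with $\kappa+\tau+\lambda<1$. Unless $\mathrm P=\mathrm{NP}$, no 1-fair protocol with headroom at most $N^{-\kappa}$ admits a polynomial-time $(N^{\kappa'},N^\tau)$-approximation of PBFF. This holds even for provisioned $N^\lambda$-small instances with unit weights and a single good flow.*

*Proof.* Let $\varepsilon$ be the headroom, and let $a,n$ be integers with $17a\le n$ and $9n\varepsilon<a$. For each literal $z$, create a group $A_z$ of $17a$ bad flows of demand 1 and a group $B_z$ of $n$ bad flows of demand 10. The good flow $g$ has demand $a/\Lambda$, where $\Lambda\ge1$. The links are as follows.

| Link | Capacity | Crossed by |
|---|---|---|
| shared link of literal $z$ | $4n+17a$ | $A_z$, $B_z$ |
| private link of literal $z$ | $4n+5a$ | $B_z$ |
| link of variable $v$ | $8n+7a$ | $B_v$, $B_{\neg v}$, $g$ |
| link of a clause with $s$ literals | $17a(s-1)+2a$ | $A_z$ for its literals $z$, and $g$ |

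These capacities are at most $9n$, so a link with at least $a$ spare capacity has price zero. In particular, the instance is provisioned. If the shared link of $z$ has a positive price, then $B_z$ sends more than $4n-a\ge3n$. So this price is always at most $1/3$.

*Suppose the formula is satisfiable.* Filter $A_z$ for every true literal $z$, at cost at most $17am$. Each clause link has at least $a$ spare capacity, and hence price zero. For a false literal $z$, the group $A_z$ therefore runs at its demand, so $B_z$ sends at most $4n$. For a true literal, $B_z$ sends at most $4n+5a$. So each variable link has at least $a$ spare capacity too, and $g$ gets its demand.

*Conversely, suppose $S$ leaves at least half of each $B_z$ and $x_g^S\ge10$.* Then $\pi_g\le1/10$. An unfiltered flow of $A_z$ sees a total price of at most $1/3+1/10$, and so runs at rate 1. Call $z$ *chosen* if at least $5a$ flows of $A_z$ are filtered. The capacity of a clause link forces at least $15a$ of its flows to be filtered, so every clause has a chosen literal.

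Let $z$ be chosen. If $B_z$ sent at most $4n+4a$, both the shared and the private link of $z$ would have price zero. The unfiltered flows of $B_z$ would then run at rate 10 and send at least $5n$, a contradiction. So $B_z$ sends more than $4n+4a$. By the capacity of the variable link, $v$ and $\neg v$ are not both chosen. Hence the formula is satisfiable.

The gap in cost is therefore $n/(34am)$, and the gap in throughput is $a/(10\Lambda)$. Let $n$ be a sufficiently large fixed power of $m$, and take $a=\lceil10n^{1-\kappa}\rceil$ and $\Lambda=\lceil N^\lambda\rceil$. Since $n\le N=O(mn)$, the conditions on $a$ and $n$ hold, and the gaps exceed $N^{\kappa'}$ and $N^\tau$. All the demands are at most $a/\Lambda$, so the instance is $\Lambda$-small. ∎

With zero headroom, we may take $\kappa$ arbitrarily close to 1. So the cost under exact proportional fairness is also inapproximable within $N^{1-\zeta}$.

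## 4 Approximation

In this section, the protocol is $\Pi_\varepsilon$, and the instance is provisioned and $\Lambda$-small with $\Lambda\ge1$. Let $\eta\in(0,1/2]$ be the allowed loss in rate. We first assume exact arithmetic and remove this assumption in Remark 1.

The algorithm maintains a filtered set $S$ and a *target* $t$, which is a vector that vanishes on $S$ and has $0<t_f\le d_f$ elsewhere. The *gap*
$$\Gamma(S,t)=W_S(x^S)-W_S(t)\ge0$$
measures how far the target is from the allocation that the protocol actually chooses.

The target must also leave room for the good flows. Let $D(e)$ be the total demand of the good flows on $e$, and let $t_B(e)$ be the load that the bad flows put on $e$ under $t$.

**Definition 4.** *A vector $t$ is* $\sigma$-safe *if $t_B(e)\le(1+\sigma)c_e$ for every link, and every good flow $g$ satisfies*
$$\sum_{e\in P(g)}p_e\big(D(e)+t_B(e)-\sigma c_e\big)\le w_g/d_g .$$

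These constraints are convex, and lowering bad rates preserves them. If $S^*$ is feasible, then $x^{S^*}$ is 0-safe.

---

**ALGORITHM 1: PriceFilter**

Set $\delta=\eta/(40\beta)$ and $R=\lceil\log_4(240N/\delta^2)\rceil$.

1. Compute $x=x^\emptyset$. For a good flow $g$, let $U_g(u)=w_g\ln u$. For a bad flow $b$, let $U_b(u)=w_b\ln u$ for $u\ge x_b/3$, and continue $U_b$ along its tangent for $0\le u<x_b/3$.
2. Maximize $\overline W(t)=\sum_fU_f(t_f)-C(t)$ over the 0-safe vectors with $t_g=d_g$ for good $g$ and $0\le t_b\le d_b$ for bad $b$.
3. Let $S=\{b\in BF:t_b<x_b/3\}$, and set $t$ to zero on $S$.
4. **For** $i=1,\dots,R$, with $\delta_i=\delta(2^{-i}+1/R)$:
   - (a) Let $y$ maximize $W_S$ subject to $0<y_f\le d_f$ for $f\notin S$, and $y_b\le(1+\delta_i)t_b$ for bad $b\notin S$.
   - (b) Set $t'_f=\min\{d_f,\,w_f/\pi_f(y)\}$ for every $f\notin S$.
   - (c) Independently add each bad $b\notin S$ to $S$ with probability $q_b=1-y_b/t'_b$.
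   - (d) Set $t$ to $t'$ outside $S$ and to zero on $S$.
5. **Return** $S$.

---

Lines 1–3 find a safe target whose gap is $O(\mathrm{OPT})$. Line 4a pretends that we can limit each bad flow to slightly more than its target. We cannot, and at the resulting prices, flow $b$ would send $t'_b$ rather than $y_b$. Line 4c filters $b$ with the probability that makes its expected contribution $y_b$.

We begin with the first target.

**Lemma 2.** *After line 3, the target $t$ is 0-safe, $w(S)\le9\,\mathrm{OPT}$, and $\Gamma(S,t)\le3\,\mathrm{OPT}$.*

*Proof.* Safety is immediate. Let $\hat t$ be the maximizer in line 2, and let $S^*$ be an optimal filter. Setting $x$ to zero on $S^*$ does not increase $C$, so
$$W_{S^*}(x^{S^*})\ge W_\emptyset(x)-\sum_{b\in S^*}w_b\ln x_b .$$
Also, $U_b(0)=w_b(\ln x_b-\ln3-1)\ge w_b(\ln x_b-3)$. Since $x^{S^*}$ is a candidate in line 2,
$$\overline W(\hat t)\ge\overline W(x^{S^*})\ge W_\emptyset(x)-3\,\mathrm{OPT}. \tag{2}$$

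By Observation 1,
$$W_\emptyset(x)-\overline W(\hat t)\ge\sum_f\Big[U_f(x_f)-U_f(\hat t_f)+w_f\big(\hat t_f/x_f-1\big)\Big].$$
Every term is nonnegative, because $U_f$ is concave with derivative $w_f/x_f$ at $x_f$. For $b\in S$, the term equals $w_b(\ln3-2\hat t_b/x_b)\ge w_b/3$. Together with (2), this gives $w(S)\le9\,\mathrm{OPT}$.

Next, apply Observation 1 to $x=x^\emptyset$ and $z=x^S$, and use $\ln z_f\le\ln x_f+z_f/x_f-1$ for $f\notin S$. This yields
$$W_S(x^S)\le W_\emptyset(x)-\sum_{b\in S}w_b(\ln x_b-1).$$
On the other hand, $C(t)\le C(\hat t)$, and $U_b(\hat t_b)\le w_b(\ln x_b-1)$ for $b\in S$. So
$$W_S(t)\ge\overline W(\hat t)-\sum_{b\in S}w_b(\ln x_b-1).$$
Subtracting and using (2) bounds the gap. ∎

The main lemma says that a round costs an amount proportional to the gap, and then shrinks the gap.

**Lemma 3.** *Suppose round $i$ starts with a $\sigma$-safe target of gap $\Gamma$, where $\sigma\le1$. Let $\Gamma'$ be the gap after the round.*

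*(a) The expected weight filtered in the round is at most $2\Gamma/\delta_i$.*

*(b) There is an event $\mathcal E$ of probability at least $1-2N\exp(-\delta_i^2\Lambda/9)$ on which the new target is $(\sigma+3\delta_i)$-safe.*

*(c) For this event, $\mathbb E[\Gamma'\mathbf 1_{\mathcal E}]\le\dfrac{4\beta}{\delta_i\Lambda}\,\Gamma$.*

*Proof.* Write $S,t$ for the state before the round and $S^+,t^+$ for the state after it. Note that $\delta_i\le1/\beta\le1$. The optimality conditions in line 4a give $y_g=t'_g$ for good flows, and $y_b=\min\{t'_b,(1+\delta_i)t_b\}$ for bad ones. In particular, $0\le q_b<1$. Put $Q=\sum_bw_bq_b$.

(a) By the optimality of $x^S$ and concavity,
$$\Gamma\ge W_S(y)-W_S(t)\ge\sum_{f\notin S}\Big(\frac{w_f}{y_f}-\pi_f(y)\Big)(y_f-t_f).$$
The first factor of each term is nonnegative. It is positive only if $y_f$ is at its upper bound, which is at least $t_f$. So every term is nonnegative.

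If $q_b>0$, then $y_b=(1+\delta_i)t_b$, and so $y_b-t_b\ge\delta_iy_b/2$. Since $\pi_b(y)\le w_b/t'_b$, the term of $b$ is at least $\delta_iw_bq_b/2$. Thus $Q\le2\Gamma/\delta_i$.

(b) Let $Z_e=t^+(e)-y(e)$. This is a sum of independent mean-zero variables, one for each bad flow $b\notin S$ on $e$, and each is bounded by $c_e/\Lambda$ in absolute value. As $t'_b(1-q_b)=y_b$,
$$\mathbb E Z_e^2=\sum_{b:e\in P(b)}(t'_b)^2q_b(1-q_b)\le\frac{c_e}{\Lambda}\sum_{b:e\in P(b)}q_by_b. \tag{3}$$
Safety gives $y_B(e)\le(1+\delta_i)(1+\sigma)c_e\le4c_e$, so the variance is at most $4c_e^2/\Lambda$.

Bernstein's inequality states that such a sum, with terms bounded by $M$ and variance at most $V$, exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2V+2Mu/3))$. Hence
$$\Pr\big[|Z_e|>\delta_ic_e\big]\le2\exp(-\delta_i^2\Lambda/9).$$
Let $\mathcal E$ be the event that $|Z_e|\le\delta_ic_e$ for every link. On this event,
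$$t^+_B(e)\le(1+\delta_i)t_B(e)+\delta_ic_e\le t_B(e)+3\delta_ic_e,$$
which proves (b).

(c) Let $z=x^{S^+}$. Convexity gives $C(z)\ge C(y)+\sum_ep_e(y(e))\,(z(e)-y(e))$. Moreover, $t'_f$ maximizes $w_f\ln u-\pi_f(y)u$ over $u\in(0,d_f]$. Therefore,
$$
\begin{aligned}
W_{S^+}(z)&\le\sum_{f\notin S^+}\big(w_f\ln z_f-\pi_f(y)z_f\big)-C(y)+\sum_ep_e(y(e))\,y(e)\\
&\le\sum_{f\notin S^+}w_f\ln t'_f-C(y)-\sum_ep_e(y(e))\,Z_e .
\end{aligned}
$$
Subtracting $W_{S^+}(t^+)$, we get
$$\Gamma'\le\sum_e\int_0^{Z_e}\big(p_e(y(e)+u)-p_e(y(e))\big)\,du .$$

On $\mathcal E$, we have $|Z_e|\le c_e/\beta$. In this range, (1) bounds the absolute value of the integrand by $2\beta|u|\,\bar p_e(y(e))/c_e$. So the integral is at most $\beta\,\bar p_e(y(e))Z_e^2/c_e$, and (3) yields
$$\mathbb E[\Gamma'\mathbf 1_{\mathcal E}]\le\frac\beta\Lambda\sum_bq_by_b\Big(\pi_b(y)+\sum_{e\in P(b)}\frac1{Nc_e}\Big)\le\frac\beta\Lambda\sum_bq_b(w_b+1)\le\frac{2\beta}\Lambda Q .$$
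Here we used $y_b\pi_b(y)\le w_b$, $y_b\le c_e$ and $|P(b)|\le N$. Now apply (a). ∎

Once the gap is tiny, the protocol follows the target flow by flow.

**Lemma 4.** *Suppose the target $t$ is $\sigma$-safe, $\Gamma(S,t)\le\delta^2/8$, and $\sigma\le8\delta$. Then $x^S_g\ge d_g/(1+\eta)$ for every good flow $g$.*

*Proof.* Put $u_f=t_f/x_f^S$. Observation 1 gives
$$\Gamma(S,t)\ge\sum_{f\notin S}w_f(u_f-1-\ln u_f).$$
Every term is nonnegative, and is at least $(1-u_f)^2/2$ when $u_f\le1$. Hence $u_f\ge1-\delta/2$, and so $x^S_f\le(1+\delta)t_f$. It follows that $x^S(e)\le D(e)+t_B(e)+2\delta c_e$.

Let $\mu=\sum_{e\in P(g)}1/(Nc_e)\le w_g/d_g$. Since $\beta(\sigma+2\delta)\le\eta/4$, safety and (1) give
$$\pi_g(x^S)+\mu\le\exp(\eta/4)\,(w_g/d_g+\mu)\le(1+\eta/2)(w_g/d_g+\mu).$$
Thus $\pi_g(x^S)\le(1+\eta)w_g/d_g$, as required. ∎

We can now prove the guarantee.

**Theorem 3.** *There is an absolute constant $K$ such that the following holds for all $\varepsilon,\eta\in(0,1/2]$. Let an instance of PBFF under $\Pi_\varepsilon$ be provisioned and $\Lambda$-small, where*
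$$\Lambda=\frac{K}{(\varepsilon\eta)^2}\ln^5\frac N{\varepsilon\eta}.$$
*With probability at least $2/3$, Algorithm 1 returns $S\subseteq BF$ such that*
$$w(S)=O\Big(\frac{\log N}{\varepsilon\eta}\Big)\cdot\mathrm{OPT}\qquad\text{and}\qquad x_g^S\ge\frac{d_g}{1+\eta}\ \text{ for every }g\in GF.$$

*Proof.* We have $R=O(\ln(N/(\varepsilon\eta)))$ and $1/\delta=O(\ln N/(\varepsilon\eta))$. So, for a large enough $K$,
$$\Lambda\ge9R^2\delta^{-2}\ln(20NR)\qquad\text{and}\qquad\Lambda\ge16\beta R/\delta .$$
Let $\mathcal G_i$ be the event that $\mathcal E$ occurs in each of the first $i$ rounds, and let $\Gamma_i$ be the gap after round $i$. Since $\sum_i\delta_i\le2\delta$, the target is $6\delta$-safe on $\mathcal G_i$. Therefore, Lemma 3 applies to the next round.

As $\delta_i\ge\delta/R$, Lemma 3(b) gives $\Pr[\mathcal G_R]\ge9/10$. Lemmas 2 and 3(c) give
$$\mathbb E[\Gamma_i\mathbf 1_{\mathcal G_i}]\le4^{-i}\cdot3\,\mathrm{OPT}.$$
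Since $\mathrm{OPT}\le N$, this is at most $\delta^2/80$ for $i=R$. By Markov's inequality, the probability that $\mathcal G_R$ holds while $\Gamma_R>\delta^2/8$ is at most $1/10$.

Let $X_i$ be the weight filtered in round $i$. As $\delta_i\ge2^{-i}\delta$, Lemma 3(a) gives
$$\mathbb E\sum_{i=1}^RX_i\mathbf 1_{\mathcal G_{i-1}}\le\sum_{i\ge1}\frac{2\cdot4^{1-i}\cdot3\,\mathrm{OPT}}{2^{-i}\delta}=\frac{24\,\mathrm{OPT}}\delta .$$
So the probability that $\mathcal G_R$ holds while $\sum_iX_i>240\,\mathrm{OPT}/\delta$ is at most $1/10$.

Altogether, with probability at least $7/10$, we have $w(S)\le(9+240/\delta)\,\mathrm{OPT}$ and Lemma 4 applies. ∎

*Remark 1.* The algorithm can be implemented in time polynomial in $N$, $1/\varepsilon$, $1/\eta$ and the length of the input.

*Proof.* It solves $R+2$ convex programs, for which we use the ellipsoid method [5]. The objectives in lines 1 and 4a are strongly concave. The prices, the optimal rates and the reciprocals of these rates are at most exponential in the above parameters. So we can compute $x,y,t'$ and $q$ to any polynomial number of bits.

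In line 2, a nearly optimal value suffices. We optimize over the $\delta$-safe vectors. These contain a known ball in the bad coordinates, because zero bad load is 0-safe.

Errors do not compound, since Lemma 3 applies to whichever target it is given. Rounding a target changes its gap and its safety exponentially little. Rounding the probabilities changes the distribution of the round exponentially little. The proof has room for these changes: it uses $6\delta$ of the allowed safety $8\delta$, and it succeeds with probability $7/10$.

Finally, an additive error in the cost is harmless when $\mathrm{OPT}\ge1$. To ensure this, we first return $\emptyset$ if the computed $x$ gives every good flow at least $d_g/(1+\eta/2)$. ∎

The three theorems combine into a dichotomy.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\alpha\in(0,\infty]$, $\varepsilon\in[0,1/100]$ and $\zeta,\eta\in(0,1/2]$. Consider the provisioned $(\ln N)^6$-small instances with unit weights and sufficiently large $N$. Some $\alpha$-fair protocol with headroom $\varepsilon$ admits a randomized polynomial-time $(N^{1-\zeta},1+\eta)$-approximation on these instances if and only if $\alpha=1$ and $\varepsilon>0$. In that case, the cost factor $O(\log N)$ is attainable.*

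Theorems 2 and 3 also show that the dependence on the headroom is tight.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\eta\in(0,1/2]$ and $\kappa,\lambda$ with $0<2\kappa<\lambda<1-\kappa$, and let $\varepsilon=N^{-\kappa}$. On provisioned $N^\lambda$-small instances with unit weights under $\Pi_\varepsilon$, a randomized polynomial-time $(\rho,1+\eta)$-approximation exists for $\rho=O(N^\kappa\log N)$, but not for $\rho=N^{\kappa'}$ with any fixed $\kappa'<\kappa$.*

We can drop provisioning if some good flows may be filtered too, and paid for.

**Corollary 3.** *Take any instance under $\Pi_\varepsilon$ that is $\Lambda$-small as in Theorem 3, and give each good flow a requirement $r_g\in[0,d_g]$. Suppose that filtering some bad flows of total weight $k$ meets all the requirements. Then, with probability at least $2/3$ and within the time of Remark 1, we can find a set of weight $O(k\log N/(\varepsilon\eta))$ whose filtering gives every remaining good flow at least $r_g/(1+\eta)$. This set contains no good flow with $r_g=d_g$.*

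*Proof.* Treat the good flows with $r_g<d_g$ as bad. In Definition 4, keep the constraint of every originally good flow, with right-hand side $w_g/r_g$. The allocation under the assumed filter is 0-safe, so Lemmas 2 and 3 hold with $k$ in place of $\mathrm{OPT}$. The proof of Lemma 4 gives $\pi_g(x^S)\le(1+\eta)w_g/r_g$. The initial test in Remark 1 uses $r_g$ in place of $d_g$. ∎

*Remark 2.* Two of our restrictions are unavoidable. With $n=17a$, the construction of Theorem 2 works for every headroom below $1/153$. Any filter that spares the groups $B_z$ and gives $g$ rate 10 reveals a satisfying assignment.

First, give these groups huge filtering costs while keeping their protocol weights at 1. Then no cost factor polynomial in $N$ is attainable with a constant loss in rate, unless $\mathrm P=\mathrm{NP}$. So the costs cannot be unrelated to the weights.

Second, declare these groups good with requirement 0, and let $g$ require its demand. It is then NP-hard to meet the requirements within a constant factor by filtering bad flows alone, at any cost. So Corollary 3 must be allowed to filter good flows.

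## 5 Conclusion

Whether filtering is tractable depends on the congestion control protocol. On provisioned instances with small flows, max-min fairness and every other $\alpha$-fair rule with $\alpha\ne1$ allow essentially nothing better than filtering everything, even with 1% headroom. The same holds for exact proportional fairness. Proportional fairness with exponential prices and any constant headroom admits a logarithmic approximation that nearly restores every good flow.

Several questions remain. We do not know whether the algorithm's smallness assumption, its loss $1+\eta$ in rate, or its factor $\log N$ is necessary. For instances that are not provisioned, Corollary 3 handles individual requirements, but approximating the total good throughput under $\Pi_\varepsilon$ remains open. It is also open whether a much larger headroom helps when $\alpha\ne1$.
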